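# Sharp Asymptotics for the Cost of Outcome Masking in Causal Multi-Task Demand Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much accuracy is lost when demand outcomes are hidden from a learner to protect it against price endogeneity. The meta-learner of Gupta and Kamble (2026) hides two of the $K$ outcomes in each task. Compared with the posterior mean given all outcomes, its worst-case regret is at least of order $1/K$, in units of the per-task least-squares risk. Averaging over masks still leaves regret at least of order $1/K^2$.

We determine the regret that remains when learners with different masks are added together and trained jointly. With Gaussian shocks, arbitrary confounding, and $r=o(K)$ outcomes hidden from every learner, the worst-case regret is
$$
\exp\Big\{-\big(\tfrac32+o(1)\big)\Big(\pi^2K\log\frac{K}{\max\{r,K^{1/3}\}}\Big)^{1/3}\Big\}.
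$$
The constant is the same for every vector of distinct prices and every linear causal target. To leading order in the exponent, hiding $K^{1/3}$ outcomes costs no more than hiding one.

The training loss uses no knowledge of the shock distribution. No procedure that is guaranteed to match the original meta-learner under local exogeneity has a better exponent.

## 1 Introduction

A retailer that sets prices in many stores usually has a short sales history for each one. Pooling the histories improves precision. However, past prices were chosen by managers who knew something about local demand, so naive pooling confuses differences between stores with responses to price.

Gupta and Kamble (2026) address this problem with Decision-Conditioned Masked-Outcome Meta-Learning (DCMOML). Their learner sees all prices of a task, while the outcomes at two locally exogenous prices serve only as supervision. They prove that their loss can fail if anything about those two outcomes is revealed. They also observe that discarding the outcomes can outweigh the benefit of removing confounding.

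Their impossibility result concerns the inputs of one learner. It leaves room for a sum of learners, each blind to a different set of outcomes. This leads to our question: *how close can such a sum come to the unmasked posterior mean, and how many outcomes can be hidden from each learner before the answer changes?*

Our contributions are as follows.

1. We give a loss that trains all the masked learners together. Under local exogeneity it identifies and consistently estimates the best sum, without a realizability assumption (Theorem 1).
2. Our main result is the worst-case regret of this sum under Gaussian shocks, including the leading constant in the exponent, for every mask size $r=o(K)$ (Theorem 2). For masks of size two it is $\exp\{-(1+o(1))(9\pi^2K\log K/4)^{1/3}\}$.
3. We show that the lower bound extends beyond masking. It holds for every procedure that never does worse than DCMOML under local exogeneity, and for every predictor whose risk is identified in the model of Gupta and Kamble (Theorem 3).

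To guarantee relative regret $\delta$, DCMOML needs at least $1/(16\delta)$ prices per task. The jointly trained sum needs only order $\log^3(1/\delta)/\log\log(1/\delta)$.

## 2 Related Work

**Masked outcomes and replicates.** Our starting point is the model and two-point supervision of Gupta and Kamble (2026). The closest analysis of the cost of masking is that of Ignatiadis et al. (2023). Their Aurora method regresses a held-out replicate on the others and averages over the choice of replicate. Its error due to data splitting is polynomial in $K$, of order $K^{-4}$ even for a fixed Gaussian prior. Theorem 2 also applies to Gaussian replicates, where it gives a stretched-exponential cost uniformly over priors.

**Self-supervised denoising.** Our loss rests on the cross-validation identity used by Batson and Royer (2019): a function that omits a measurement is uncorrelated with that measurement's noise. They ask how much is lost by the omission, and study the question through examples and a comparison with Gaussian signals. Tachella et al. (2024) compute the cost of not knowing a Gaussian noise level. Our loss remains valid without any noise model.

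**Empirical Bayes and random-coefficient panels.** With a specified likelihood, the unmasked posterior mean can be estimated by nonparametric maximum likelihood (Jiang and Zhang, 2009; Song et al., 2026). With strictly exogenous regressors and conditional independence restrictions, coefficient distributions can be identified by deconvolution (Arellano and Bonhomme, 2012). These methods need more than local exogeneity and are not subject to our lower bounds.

**Approximation of posterior means.** Alghamdi and Calmon (2021) prove super-polynomial convergence of polynomial approximations to the Gaussian posterior mean, for symmetric unimodal priors with compact support. Chen et al. (2024) and Gatmiry et al. (2024) use piecewise polynomial approximations of mixture scores. We need a bound with the exact exponent that is uniform over all priors. Our lower bound uses two classical ideas: the orthogonal decomposition of Hoeffding (1948) and Efron and Stein (1981), and the link between complex singularities and Hermite coefficients (Hille, 1940).

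## 3 Model

**Tasks, Data, and Notation.** We observe $N$ i.i.d. tasks and usually drop the task index. A task has covariates $Z\in\mathbb R^d$, prices $p\in\mathbb R^K$ with $K\ge2$, and demands
$$
D_k=P_k^\top\Theta+\epsilon_k,\qquad P_k=(1,p_k)^\top,\qquad \Theta=(\theta^0,\theta^1)^\top .
$$
Let $X=(Z,p)$, and let $P$ be the matrix with rows $P_k^\top$. For $S\subseteq[K]$, the vector $D^{-S}$ omits the outcomes in $S$. Prices may depend on $\Theta$ in any way.

**Assumption 1 (Local exogeneity).** The $K$ prices are almost surely distinct, and $\mathbb E[\epsilon_k\mid X,D^{-k}]=0$ for each $k$.

Observations that are not locally exogenous can be placed in $Z$, so $K$ counts the locally exogenous ones.

**Assumption 2 (Moments).** The vectors $\Theta$, $\epsilon$ and $D$ are square integrable.

Gupta and Kamble also impose the next condition, although their identification proof does not need it. We use it only to strengthen negative results.

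**Assumption 3 (Independence).** The variables $\epsilon_1,\dots,\epsilon_K$ and $(Z,\Theta)$ are mutually independent.

**Causal Target and Objective.** Fix $c\in\mathbb R^2\setminus\{0\}$ and let $\Psi=c^\top\Theta$. This covers the intercept, the slope, and mean demand at any counterfactual price. A predictor $g(X,D)$ has risk $R(g)=\mathbb E(g-\Psi)^2$. The unmasked posterior mean is $g^*=\mathbb E[\Psi\mid X,D]$, and the regret of $g$ is
$$
R(g)-R(g^*)=\mathbb E(g-g^*)^2 .
$$

**The Gaussian Benchmark.** We measure cost on the following family. The value of $X$ is fixed, and $\Theta$ has an arbitrary prior $G$ with finite second moments. The shocks are i.i.d. $N(0,\sigma^2)$ and independent of $\Theta$.

This is the conditional law given $X$ when prices are pre-committed and shocks are Gaussian. Confounding enters through the dependence of $G$ on $X$, which is why we take the worst case over $G$. The *relative regret* is the regret divided by the per-task least-squares risk
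$$
V=\sigma^2c^\top(P^\top P)^{-1}c .
$$

## 4 Baseline Masking Approaches and Their Cost

**A Single Mask.** For a pair $A$ selected from the prices, DCMOML targets $g_A=\mathbb E[\Psi\mid X,D^{-A}]$. The outcomes in $A$ do not enter the prediction.

**Averaging over Masks.** One can train DCMOML separately for several pairs and average the predictions, as Aurora does with replicates. Every outcome is then used. However, each learner shrinks by the amount appropriate for $K-2$ observations, and averaging does not remove this excess shrinkage.

**Proposition 1 (Cost of the baselines).** *On the Gaussian benchmark, the worst-case relative regret of $g_A$ is at least $1/(16K)$ for every pair $A$. For any convex weights $w_A$ determined by $X$, the worst-case relative regret of $\sum_Aw_Ag_A$ is at least $1/(128K^2)$.*

## 5 Recovering the Masked Information

We change the averaging baseline in two ways.

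*Step 1: Adding learners with different masks.* For $1\le r\le K$, let $\mathcal M_r$ be the closure in $L^2$ of the sums
$$
g=\sum_{|S|=r}h_S(X,D^{-S}),\qquad h_S\in L^2 .
$$
Let $g_r$ be the orthogonal projection of $\Psi$ onto $\mathcal M_r$. It is also the projection of $g^*$. An individual summand need not be a good predictor.

*Step 2: Supervising each learner with its own masked outcomes.* For $r\ge2$, let $A(S)$ consist of the two smallest indices in $S$. Define the two-point estimate
$$
\widetilde\Psi_S=c^\top P_{A(S)}^{-1}D_{A(S)},
$$
where the subscript selects rows. In the expansion of $(g-\Psi)^2$, we replace each unobserved product $h_S\Psi$ by $h_S\widetilde\Psi_S$.

### 5.1 The estimator: Jointly Trained Masked Ensembles

**Definition 1 (Jointly trained masked ensemble).** For $r\ge2$, the loss of $h=(h_S)_{|S|=r}$ on a task is
$$
L(h)=\Big(\sum_Sh_S\Big)^2-2\sum_Sh_S\widetilde\Psi_S .\tag{1}
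$$
A jointly trained masked ensemble minimizes the average of (1) over the training tasks within a hypothesis class, and predicts $\sum_Sh_S$.

For consistency we use a concrete class. For each $S$, take the bounded open boxes with rational corners in $(X,D^{-S})$-space on whose closure the two prices in $A(S)$ differ. Enumerate their indicators as $\phi_1,\phi_2,\dots$, with masks $S_1,S_2,\dots$. There are known constants $C_J$ such that $|\phi_j\widetilde\Psi_{S_j}|\le C_J|D|$ for $j\le J$.

Let $\widehat g_N$ minimize the empirical loss over the ensembles $\sum_{j\le J}\beta_j\phi_j$ with $\|\beta\|_1\le J$. Here $J=J_N\to\infty$ slowly enough that $(J^4+J^2C_J)/\sqrt N\to0$.

### 5.2 Main results: Identification, Sharp Cost, and Optimality

The first theorem shows that joint training needs no distributional assumption on the shocks. The second gives its cost, and the third extends the lower bound to other methods. All proofs are in the appendices.

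**Theorem 1 (Identification and consistency).** *Suppose Assumptions 1 and 2 hold and $2\le r\le K$.*

1. ***Identification.*** *The law of $(X,D)$ determines $g_r$.*
2. ***Consistency.*** *The mean of $(\widehat g_N-g_r)^2$ over a new task tends to zero in probability.*
3. ***Dominance.*** *The risk of $g_2$ is at most that of any square-integrable linear combination of DCMOML targets with coefficients depending on $X$. If $K\ge3$, it is also at most that of any square-integrable predictor that is affine in $D$ given $X$.*

In particular, three prices suffice for zero regret when the shocks and the conditional prior are both Gaussian. For general priors, define the cost of masking on the Gaussian benchmark by
$$
\Gamma_{K,r}=\sup_G\frac{\mathbb E(g_r-g^*)^2}{V}.
$$

**Theorem 2 (Sharp cost of masking).** *As $K/r\to\infty$ with $r\ge1$,*
$$
\log\frac1{\Gamma_{K,r}}=\big(\tfrac32+o(1)\big)\Big(\pi^2K\log\frac{K}{\max\{r,K^{1/3}\}}\Big)^{1/3},
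$$
*uniformly over vectors of distinct prices, $\sigma>0$ and $c\ne0$. A two-point prior attains this exponent.*

The formula has the following intuition. Suppose two demand types are $2a$ standard errors apart. Ambiguous data occur with probability about $e^{-a^2/2}$, and there the posterior mean switches between the types over a distance $1/a$. Describing the switch with frequencies up to $T$ leaves squared error about $e^{-a^2/2-\pi T/a}$. The worst choice of $a$ gives $\exp\{-\frac32(\pi T)^{2/3}\}$.

The available frequencies are set by a coupon-collector problem. Frequency $T$ behaves like an interaction among $T^2$ outcomes drawn with replacement, which leaves about $Ke^{-T^2/K}$ outcomes unused. This number must exceed $r$. It must also exceed about $K^{1/3}$, so that the chance of using every outcome is smaller than the error above.

**Remark 1 (Scope).** The approximation in the proof is explicit, so it can be chosen measurably in $X$. Since $\mathcal M_r$ is closed under multiplication by indicators of $X$-events, the upper bound also holds for the conditional regret of $g_r$ when $X$ is random. The theorem remains true if priors are restricted to $\theta^1=0$ and the target is demand at the average price. This is the model of Gaussian replicates.

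A *procedure* assigns a square-integrable predictor to each law of $(X,D)$, so it has access to infinitely many tasks. Call it *safe* if its risk is at most $R(g_{\{1,2\}})$ under every process satisfying Assumptions 1 and 2. By Theorem 1, $g_2$ is safe. Put
$$
\gamma_K=\exp\{-(9\pi^2K\log K/4)^{1/3}\}.
$$

**Theorem 3 (Optimality).** *As $K\to\infty$, the following hold on the Gaussian benchmark.*

1. ***Safe procedures.*** *The infimum over safe procedures of the worst-case relative regret is $\gamma_K^{1+o(1)}$, and $g_2$ attains this exponent.*
2. ***Predictors with identified risk.*** *Suppose a measurable predictor $g$ has equal risk under any two finitely supported processes that satisfy Assumptions 1–3 and give the same law of $(X,D)$. Under the two-point prior of Theorem 2 for $r=1$, the relative regret of $g$ is at least $\gamma_K^{1+o(1)}$, uniformly in $g$.*

Part 2 covers every hypothesis class that contains the zero predictor and has a loss that is unbiased for risk differences throughout the model. Its proof uses prices that depend on the shocks, which Assumptions 1–3 allow but pre-commitment would exclude.

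Some restriction on the shocks is necessary in Theorem 2.

**Proposition 2 (No rate for arbitrary shocks).** *For every $K\ge2$ and every fixed vector of distinct prices, there is a process satisfying Assumptions 1–3 with the following property. For demand at the average price, every $g\in\mathcal M_1$ has regret at least $0.3$ times the least-squares risk.*

## 6 Conclusion

Under Gaussian shocks, nearly all the information lost through outcome masking can be recovered by training differently masked learners together. The remaining cost is stretched-exponential in the number of prices. Its leading exponent does not depend on the price design or the causal target, and it stays the same until the masks grow beyond $K^{1/3}$.

The cost theorem is an asymptotic statement about population targets. We do not quantify its $o(1)$ term for small $K$, and our consistency result gives no rate in the number of tasks. Natural next steps are finite-sample guarantees, the corresponding exponent for other smooth shock distributions, and masks that hide most of the history.

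## References

- Alghamdi, W. and Calmon, F. P. (2021). Polynomial approximations of conditional expectations in scalar Gaussian channels. arXiv:2102.05970.
- Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies* 79.
- Batson, J. and Royer, L. (2019). Noise2Self: Blind denoising by self-supervision. *ICML*.
- Chen, S., Kontonis, V. and Shah, K. (2024). Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893.
- Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9.
- Gatmiry, K., Kelner, J. and Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. arXiv preprint.
- Gupta, V. and Kamble, V. (2026). Causal multi-task demand learning. arXiv:2602.09969.
- Hille, E. (1940). Contributions to the theory of Hermitian series II. *Transactions of the AMS* 47.
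- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.
- Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *JASA* 118.
- Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* 37.
- Song, M., Lee, S. and Ng, S. (2026). Empirical Bayes estimation in heterogeneous coefficient panel models. arXiv:2601.07059.
- Tachella, J., Davies, M. and Jacques, L. (2024). UNSURE: Self-supervised learning with unknown noise level and Stein's unbiased risk estimate. arXiv:2409.01985.

## Appendix A: Proofs of Main Results

**Conventions.** On the Gaussian benchmark, rescale so that $\sigma=1$. Let $Q$ have orthonormal columns spanning those of $P$, with rows $q_k=(K^{-1/2},\tilde p_k)$. Here $\tilde p$ is the centered price vector scaled to unit length. Put $\vartheta=Q^\top P\Theta$. Then
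$$
D=Q\vartheta+\epsilon,\qquad Y:=Q^\top D=\vartheta+N(0,I_2),
$$
and $Y$ is sufficient for $\vartheta$. Rescale the target so that $V=1$. Then $\Psi=\nu\cdot\vartheta$ for a unit vector $\nu$, and
$$
g^*=\nu\cdot Y+s(Y),\qquad s(y)=\mathbb E[\nu\cdot(\vartheta-Y)\mid Y=y].
$$
Jensen's inequality gives $\mathbb Es(Y)^4\le3$. Write
$$
\bar r=\max\{r,K^{1/3}\},\qquad \ell=\log(K/\bar r),\qquad \lambda=K\ell .
$$
As $K/r\to\infty$, both $K$ and $\ell$ tend to infinity.

Fix $\eta\in(0,1/8)$. The constants $C$ may change between lines. They, and all thresholds for "large", depend only on $\eta$. Fourier transforms are $\widehat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$.

### Proof of Theorem 1

**Step 1: the risk identity.** We have $\widetilde\Psi_S-\Psi=c^\top P_{A(S)}^{-1}\epsilon_{A(S)}$. The vector $\phi_jc^\top P_{A(S_j)}^{-1}$ is a bounded function of $(X,D^{-S_j})$. Assumption 1 therefore gives $\mathbb E[\phi_j\widetilde\Psi_{S_j}]=\mathbb E[\phi_j\Psi]$. Hence every finite combination $g$ of the $\phi_j$ satisfies
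$$
\mathbb EL=R(g)-\mathbb E\Psi^2 .
$$

For each $S$, the boxes form a $\pi$-system that generates the Borel sets of the region where the two prices differ, and they cover that region. A square-integrable function of $(X,D^{-S})$ orthogonal to all their indicators thus vanishes almost surely. So the $\phi_j$ span a dense subspace of $\mathcal M_r$. The observable inner products $\mathbb E[\phi_j\Psi]$ then determine the projection $g_r$.

**Step 2: consistency.** Let $\delta_N$ be the largest difference between empirical and expected loss over the class. Bounding the entries of the quadratic and linear terms separately gives
$$
\mathbb E\delta_N\le\big(J^4+2J^2C_J(\mathbb E|D|^2)^{1/2}\big)/\sqrt N\to0 .
$$
The risk of $\widehat g_N$ exceeds the minimum over the class by at most $2\delta_N$. By density, that minimum tends to $R(g_r)$. The claim follows because $R(g)-R(g_r)=\mathbb E(g-g_r)^2$ for $g\in\mathcal M_r$.

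**Step 3: dominance.** Each $g_A$ belongs to $\mathcal M_2$, and so does each $D_k$ when $K\ge3$. The space contains the constants and is closed under multiplication by bounded functions of $X$. Restrict a predictor from part 3 to the event that its coefficients are at most $m$ in absolute value, and let $m\to\infty$. This shows that the predictor belongs to $\mathcal M_2$. ∎

### Proof of Theorem 2: upper bound

We first approximate $s$ by bounded frequencies. We then reproduce each frequency with masked learners.

**Lemma 1.** *For large $T$ and every prior, there are measurable functions $\alpha(y_0,\xi)$ and $\mathcal E(y)$, with $|\alpha|\le T^C$, such that*
$$
b_{y_0}(y)=\int_{|\xi|\le(1+\eta)T}\alpha(y_0,\xi)e^{i\xi\cdot y}\,d\xi
$$
*satisfies $|b_{y_0}(y)-s(y)|\le\mathcal E(y)$ whenever $|y-y_0|\le T^4$, and*
$$
\mathbb E\,\mathcal E(Y)^2\le\exp\{-(1-2\eta)\tfrac32(\pi T)^{2/3}\}.
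$$

*Proof.* **(a) Local analyticity.** Let $U=\vartheta-Y$, which is standard normal in $\mathbb R^2$. Let $\mathbb E_y$ denote expectation given $Y=y$. Define $a(y)\ge T^{1/4}$ by
$$
e^{(1-\eta)a(y)^2/2}=\max\big\{e^{(1-\eta)\sqrt T/2},\ \mathbb E_ye^{(1-\eta)|U|^2/2}\big\}.
$$
Then
$$
\mathbb Ee^{(1-\eta)a(Y)^2/2}\le e^{\sqrt T/2}+1/\eta .\tag{2}
$$
By Bayes' rule, for real $z$,
$$
s(y+z)=\frac{\mathbb E_y[(\nu\cdot U)e^{z\cdot U}]}{\mathbb E_ye^{z\cdot U}}-\nu\cdot z .\tag{3}
$$
The numerator and denominator are entire in $z\in\mathbb C^2$.

Fix $y$, and put $a=a(y)$ and $w=(1-\eta)\pi/(2a)$. Consider $z$ with $|\operatorname{Re}z|\le4$ and $|\operatorname{Im}z|\le w$. Let $B=\{|U|\le(1+\eta)a\}$. For large $T$,
$$
\mathbb E_y\big[(1+|U|)e^{4|U|};B^c\big]\le\sup_{t\ge(1+\eta)a}(1+t)e^{4t-(1-\eta)(t^2-a^2)/2}\le e^{-\eta a^2/2}.
$$
Thus $m:=\mathbb E_y[e^{\operatorname{Re}z\cdot U};B]\ge\frac12e^{-5a}$, and the contributions of $B^c$ to (3) are $o(m)$.

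On $B$ we have $|\operatorname{Im}z\cdot U|\le(1-\eta^2)\pi/2$. The denominator in (3) therefore has real part at least $\frac12\sin(\pi\eta^2/2)\,m$. The numerator has modulus at most $2am$. Hence $s(y+z)$ is holomorphic near this region, and
$$
|s(y+z)|\le Ca\qquad\text{for }|\operatorname{Re}z|\le4,\ |\operatorname{Im}z|\le w .\tag{4}
$$

**(b) The approximant.** Let $s_{y_0}$ equal $s\,\mathbf 1\{|s|\le T\}$ on the disc of radius $T^4+3$ about $y_0$, and zero elsewhere. Define
$$
\kappa(x)=\frac{e^{-T|x|^2/2}}{(2\pi)^2}\int_{|\xi|\le T}e^{i\xi\cdot x}d\xi,\qquad \alpha(y_0,\xi)=\frac{\widehat\kappa(\xi)\widehat s_{y_0}(\xi)}{(2\pi)^2}.
$$
The transform $\widehat\kappa(\xi)$ is the probability that a $N(\xi,TI_2)$ vector has length at most $T$. It lies in $[0,1]$, and is at most $e^{-(|\xi|-T)^2/(2T)}$ for $|\xi|>T$. Therefore $|\alpha|\le T^C$, and Fourier inversion gives
$$
\sup_y|b_{y_0}(y)-(\kappa*s_{y_0})(y)|\le T^Ce^{-\eta^2T/2}.\tag{5}
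$$

**(c) The error at a point.** Call $y$ *good* if $a(y)\le\sqrt T$. Fix a good $y$ with $|y-y_0|\le T^4$. Then $T^{-1/2}\le w\le2T^{-1/4}$, and the bound in (4) is at most $T$. In particular, $s_{y_0}(y+x)=s(y+x)$ for $|x|\le3$.

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals one for $|x|\le2$ and vanishes for $|x|\ge3$. Set $F(x)=\chi(x)e^{-T|x|^2/2}s(y+x)$. Then
$$
s(y)=\frac1{(2\pi)^2}\int\widehat F,\qquad(\kappa*s_{y_0})(y)=\frac1{(2\pi)^2}\int_{|\xi|\le T}\widehat F+O(T^Ce^{-2T}).\tag{6}
$$

To bound $\widehat F(\xi)$, rotate coordinates so that $\xi=(|\xi|,0)$. The integral outside $[-1,1]^2$ is at most $CTe^{-T/2}$. Inside the square, $\chi=1$. By (4), we may replace the $x_1$-segment by the other three sides of the rectangle with corners $\pm1$ and $\pm1-iw$.

The vertical sides contribute at most $CTe^{-T(1-w^2)/2}$. The lower side contributes at most $CTe^{-w|\xi|+Tw^2/2}$. So
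$$
|\widehat F(\xi)|\le CT\big(e^{-w|\xi|+Tw^2/2}+e^{-T/3}\big).
$$
Cauchy's estimates on polydiscs of radius $w/2$ bound the derivatives of $F$ up to order six by $T^C$. Thus also $|\widehat F(\xi)|\le T^C|\xi|^{-6}$. The inequality $\min\{x_1+x_2,x_3\}\le x_1+\sqrt{x_2x_3}$ for nonnegative numbers now gives
$$
|\widehat F(\xi)|\le T^C\big(e^{-w|\xi|+Tw^2/2}+e^{-T/6}|\xi|^{-3}\big).
$$
Integrate over $|\xi|>T$ and use (5) and (6). Since $w\to0$ uniformly,
$$
|b_{y_0}(y)-s(y)|\le T^Ce^{-(1-\eta)wT}=:\mathcal E(y).
$$
For points that are not good, take $\mathcal E(y)=T^C+|s(y)|$.

**(d) Averaging.** The arithmetic–geometric mean inequality gives $\pi T/a+a^2/2\ge\frac32(\pi T)^{2/3}$. At good points, therefore,
$$
\mathcal E(y)^2=T^{2C}e^{-(1-\eta)^2\pi T/a}\le T^{2C}e^{(1-\eta)a^2/2}\exp\{-(1-\eta)^2\tfrac32(\pi T)^{2/3}\}.
$$
We integrate this using (2). Also by (2), the remaining points have probability at most $e^{-T/4}$. Since $\mathbb Es(Y)^4\le3$, they contribute at most $T^Ce^{-T/8}$. The lemma follows because $\sqrt T=o(T^{2/3})$ and $(1-\eta)^2>1-2\eta$. ∎

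**Step 1: a pilot estimate.** Let $n=\lceil\eta K\rceil$. Let $I_-$ and $I_+$ index the $n$ lowest and $n$ highest prices, and let bars denote averages over these sets. Define $\tilde\vartheta$ by $\bar q_\pm\cdot\tilde\vartheta=\bar D_\pm$.

For $k\notin I_-\cup I_+$, the row $q_k$ is a convex combination of $\bar q_-$ and $\bar q_+$. Hence
$$
|q_k\cdot(\tilde\vartheta-\vartheta)|\le M:=\max\{|\bar\epsilon_-|,|\bar\epsilon_+|\},\qquad \mathbb Ee^{tM}\le4e^{t^2/(2n)}\quad(t\ge0).\tag{7}
$$

The range of $\tilde p$ is at least $K^{-1/2}$, so its two group averages differ by at least $K^{-1/2}/n$. The matrix with rows $\bar q_\pm$ thus has determinant at least $1/(Kn)$ in absolute value. Its norm is at most $n^{-1/2}$, so its inverse has norm at most $K\sqrt n$. Both $\sqrt n(\bar\epsilon_-,\bar\epsilon_+)$ and $Y-\vartheta$ are standard normal vectors. It follows that
$$
\mathbb P(|Y-\tilde\vartheta|>2K^2)\le2e^{-K^2/2}.\tag{8}
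$$

**Step 2: masking one frequency.** Choose $T$ by
$$
(1+\eta)^2T^2=(1-4\eta)(1-\eta)\lambda .
$$
Fix $|\xi|\le(1+\eta)T$ and let $t=Q\xi$. Then $\xi\cdot Y=t\cdot D$ and $|t|=|\xi|$. At most $(1-4\eta)K$ indices have $t_k^2>(1-\eta)\ell$. For large $K$, at least $n$ of the others lie outside $I_-\cup I_+$. Let $I$ consist of the first $n$ such indices.

Put $\rho=e^{-(1-\eta)\ell}$, and for $k\in I$ define
$$
x_k=\rho\exp\{t_k^2/2-it_k(D_k-q_k\cdot\tilde\vartheta)\}.
$$
Multiplication by $x_k$ cancels the dependence of $e^{it\cdot D}$ on $D_k$. Set
$$
h_\xi=e^{it\cdot D}\sum_{S\subseteq I,\ |S|\ge r}\ \prod_{k\in S}x_k\prod_{k\in I\setminus S}(1-x_k).
$$
The term indexed by $S$ is bounded and does not depend on the outcomes in $S$.

Let $\Phi(z)=\prod_{k\in I}(1-x_k+zx_k)=\sum_j\Phi_jz^j$. Since $\Phi(1)=1$,
$$
|e^{i\xi\cdot Y}-h_\xi|=\Big|\sum_{j<r}\Phi_j\Big| .
$$
Condition on the $\sigma$-field $\mathcal F$ generated by $\vartheta$ and the pilot outcomes. The $x_k$ are then independent, with
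$$
|x_k|^2\le\rho,\qquad\mathbb E[x_k\mid\mathcal F]=\rho e^{i\varphi_k},\qquad|\varphi_k|\le\sqrt\ell\,M,
$$
where the last bound is (7). For $|z|=1/2$,
$$
\begin{aligned}
\mathbb E\big[|1-(1-z)x_k|^2\mid\mathcal F\big]&\le1+\rho\big(|1-z|^2-2\operatorname{Re}(1-z)+2|1-z||\varphi_k|\big)\\
&\le1-\tfrac34\rho+3\rho\sqrt\ell\,M .
\end{aligned}
$$
By Cauchy's formula and Minkowski's inequality, the conditional $L^2$ norm of $\Phi_j$ is at most $2^j$ times the largest such norm of $\Phi(z)$ on $|z|=1/2$. Therefore
$$
\mathbb E\big[|e^{i\xi\cdot Y}-h_\xi|^2\mid\mathcal F\big]\le4^r\exp\{-\tfrac34n\rho+3n\rho\sqrt\ell\,M\}.\tag{9}
$$

The right side does not depend on $\xi$. By (7), its expectation is at most
$$
4^{r+1}\exp\{-\tfrac34n\rho+\tfrac92n\rho^2\ell\}\le4^{r+1}e^{-n\rho/2},
$$
because $\rho\ell\to0$. Moreover, $n\rho\ge\eta\bar re^{\eta\ell}$, so
$$
n\rho/r\to\infty,\qquad n\rho/\lambda^{1/3}\to\infty .\tag{10}
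$$

**Step 3: assembling the ensemble.** Define
$$
g=\nu\cdot Y+\operatorname{Re}\int_{|\xi|\le(1+\eta)T}\alpha(\tilde\vartheta,\xi)\,h_\xi\,d\xi .
$$
The first term is a sum of functions of one outcome each. In the second term, no mask $S$ contains a pilot index. Collecting terms by $S$ thus gives a finite sum of bounded functions, each omitting at least $r$ outcomes. Hence $g\in\mathcal M_r$.

Compare the integral with $b_{\tilde\vartheta}(Y)$ using conditional Minkowski and (9). Then compare $b_{\tilde\vartheta}(Y)$ with $s(Y)$ using Lemma 1. Since $T^4\ge2K^2$ eventually, (8) and $\mathbb Es(Y)^4\le3$ control the event on which the lemma does not apply. We obtain
$$
\mathbb E(g-g^*)^2\le T^C4^{r+1}e^{-n\rho/2}+2\exp\{-(1-2\eta)\tfrac32(\pi T)^{2/3}\}+T^Ce^{-K^2/4}.
$$
By (10), the middle term dominates. The bound is uniform over priors, prices and targets. Letting $\eta\downarrow0$ gives
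$$
\Gamma_{K,r}\le\exp\{-(\tfrac32-o(1))(\pi^2\lambda)^{1/3}\}.\qquad∎
$$

### Proof of Theorem 2: lower bound

**Step 1: the prior.** Choose a unit vector $u$ with $|u_2|\le1/K$ and $|\nu\cdot u|\ge1/K$. One of $(\sqrt{1-K^{-2}},\pm K^{-1})$ always works. For the replicate model in Remark 1, take $u=\nu=(1,0)$. The weights $\omega_k=(q_k\cdot u)^2$ sum to one and satisfy
$$
\omega_k=(1+O(K^{-1/2}))/K .
$$

Put $\tau^2=(1+3\eta)\lambda$ and $a=(\pi\tau)^{1/3}$. Let $\vartheta=\pm au$ with equal probabilities. Then $g^*=a(\nu\cdot u)\tanh(a\,u\cdot Y)$.

Let $\mathbb E_+$ denote expectation given $\vartheta=au$. Under this law,
$$
g^*=a(\nu\cdot u)f(x),\qquad f(x)=\tanh(a(x+a)),\qquad x=\sum_k(q_k\cdot u)\epsilon_k\sim N(0,1).
$$

**Step 2: reduction to coupon collecting.** Expand $f=\sum_jf_jH_j$ in orthonormal Hermite polynomials. Their generating function gives
$$
H_j(x)=\sum_{m_1+\dots+m_K=j}\binom{j}{m_1,\dots,m_K}^{1/2}\prod_k(q_k\cdot u)^{m_k}H_{m_k}(\epsilon_k).
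$$
The squared coefficients are the multinomial probabilities for $j$ balls thrown into $K$ cells with probabilities $\omega_k$. Let $\Pi_j$ be the probability that fewer than $r$ cells are empty.

A function that omits $r$ outcomes is orthogonal under $\mathbb E_+$ to each product having fewer than $r$ zero indices, because some omitted coordinate has $m_k\ge1$. This orthogonality passes to $\mathcal M_r$, since $\mathbb E_+h^2\le2\mathbb Eh^2$. By Bessel's inequality, every $g\in\mathcal M_r$ satisfies
$$
\mathbb E(g-g^*)^2\ge\tfrac12\mathbb E_+(g-g^*)^2\ge\frac{a^2}{2K^2}\sum_jf_j^2\,\Pi_j .\tag{11}
$$

Now throw a Poisson number of balls with mean $(1+\eta)\lambda$. The cells are empty independently, and eventually each is empty with probability at most $e^{-(1+\eta/2)\ell}\le\bar r/(2K)$. There are two cases.

- If $r\ge K^{1/3}$, Markov's inequality shows that fewer than $r$ cells are empty with probability at least $1/2$.
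- If $r<K^{1/3}$, no cell is empty with probability at least $(1-\bar r/(2K))^K\ge e^{-K^{1/3}}$.

Let $j_0=\lceil(1+2\eta)\lambda\rceil$. The Poisson number exceeds $j_0$ with probability at most $e^{-\lambda/C}$. Since $\Pi_j$ is nondecreasing,
$$
\Pi_j\ge\tfrac12e^{-K^{1/3}}\qquad(j\ge j_0).\tag{12}
$$

**Step 3: the Hermite tail.** Let $z=-a/2+i\tau$ and $\psi(x)=e^{zx-a^2/4}$. Then $\mathbb E_+|\psi|^2=1$. The squared moduli of the Hermite coefficients of $\psi$ are proportional to $|z|^{2j}/j!$, so they are the Poisson probabilities with mean $|z|^2\ge(1+3\eta)\lambda$. The part of $\psi$ of degree below $j_0$ therefore has norm at most $e^{-\lambda/C}$. As $|f|\le1$,
$$
\Big(\sum_{j\ge j_0}f_j^2\Big)^{1/2}\ge|\mathbb E_+[f\psi]|-e^{-\lambda/C}.\tag{13}
$$

Substituting $y=x+a$ gives
$$
|\mathbb E_+[f\psi]|=\frac{e^{-a^2/4}}{\sqrt{2\pi}}\Big|\int_{\mathbb R}\tanh(ay)\,e^{(a/2+i\tau)y-y^2/2}\,dy\Big| .
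$$
Shift the contour to $\operatorname{Im}y=\pi/a$, and recall that $\pi\tau/a=a^2$. The shift crosses one pole, at $i\pi/(2a)$, where $\tanh(ay)$ has residue $1/a$. Its contribution has modulus at least $(2\pi/a)e^{-a^2/2}$.

On the shifted line, $|\tanh(ay)|\le1$ by periodicity. The shifted integral is thus at most $\sqrt{2\pi}\exp\{-7a^2/8+\pi^2/(2a^2)\}$ in modulus. For large $a$, it follows that
$$
|\mathbb E_+[f\psi]|\ge2a^{-1}e^{-3a^2/4}.
$$

Since $a^2=o(\lambda)$, (13) gives $\sum_{j\ge j_0}f_j^2\ge a^{-2}e^{-3a^2/2}$. Combining this with (11) and (12),
$$
\mathbb E(g-g^*)^2\ge\frac{e^{-K^{1/3}}}{4K^2}\exp\big\{-\tfrac32\big((1+3\eta)\pi^2\lambda\big)^{1/3}\big\}.
$$
The prefactor is $e^{-o(\lambda^{1/3})}$. Letting $\eta\downarrow0$ completes the proof. ∎

### Proof of Theorem 3

**Part 1.** Fix a benchmark process, and let $g$ be the output of a safe procedure. Let $v$ be the component of $g$ orthogonal to $\mathcal M_1$. Then $\mathbb E[v\mid D^{-k}]=0$ for every $k$. For $t>0$, set
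$$
\Theta'=\Theta-t\,v\,c/|c|^2,\qquad\epsilon'=D-P\Theta' .
$$
This process satisfies Assumptions 1 and 2 and has the same observations. Both $g$ and $g_{\{1,2\}}$ are unchanged, while the target becomes $\Psi-tv$. Thus $R(g)-R(g_{\{1,2\}})$ increases by
$$
2t\,\mathbb E[v(g-g_{\{1,2\}})]=2t\,\mathbb Ev^2 .
$$
Safety for every $t$ forces $v=0$, so $g\in\mathcal M_1$. The infimum in the theorem therefore lies between $\Gamma_{K,1}$ and $\Gamma_{K,2}$. By Theorem 2, both equal $\gamma_K^{1+o(1)}$.

**Part 2.** Fix $Z$ and a vector $p^0$ of distinct prices, with design matrix $P^0$. For $x\in\mathbb R^K$, let $x_S$ equal $x$ on $S$ and zero elsewhere. We claim that
$$
\Delta(x):=\sum_{S\subseteq[K]}(-1)^{|S|}g(p^0,x_S)=0\quad\text{for every }x.\tag{14}
$$
Suppose instead that $\Delta(x)\ne0$ for some $x$. This implies $x_1\ne0$.

*Step 1: three signed measures.* We use finitely supported signed measures on pairs $(\theta,e)\in\mathbb R^2\times\mathbb R^K$. Products denote convolutions, $\delta_w$ is a point mass, and $\partial_w=\delta_0-\delta_w$.

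Choose $b=(b^0,b^1)$ with $c^\top b\ne0$ and $|b^1|$ large. With $\mathbf e_k$ the coordinate vectors, put
$$
w=(b,-P^0b),\qquad w_k=(0,x_k\mathbf e_k),\qquad w^\pm=\frac{w\pm w_1}2,\qquad p^\pm=p^0\mp\frac{x_1}{b^1}\mathbf e_1 .
$$
The three price vectors are different, and each has distinct entries. Translation by $w$ preserves the demand vector $P\theta+e$ at prices $p^0$. Translation by $w^\pm$ preserves it at prices $p^\pm$.

Let $\zeta=\prod_{k\ge2}\partial_{w_k}$, and define
$$
\mu^0=\partial_w\partial_{w_1}\zeta,\qquad\mu^+=\partial_{w^+}^2\zeta,\qquad\mu^-=-\delta_{w_1}\partial_{w^-}^2\zeta .
$$
Expanding the products shows that $\mu^0=\mu^++\mu^-$.

A factor $\partial_w$ annihilates functions invariant under translation by $w$. Two such factors annihilate a linear function times a function invariant under both translations. Hence each of the three measures, at its own price vector, satisfies
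$$
\int F(D)\,d\mu=0,\qquad\int e_kF(D^{-k})\,d\mu=0\tag{15}
$$
for all $F$ and $k$. For $\mu^0$, the second identity uses the factors $\partial_w\partial_{w_k}$. The same observation gives $\int c^\top\theta\,g(p^\pm,D)\,d\mu^\pm=0$, whereas direct expansion gives
$$
\int c^\top\theta\,g(p^0,D)\,d\mu^0=-(c^\top b)\Delta(x)\ne0 .
$$

*Step 2: two processes.* Let $\Lambda$ be uniform on a product of finite symmetric subsets of $\mathbb R$ that contains the supports of the three measures. In both processes, the price vector is uniform on $\{p^0,p^+,p^-\}$.

In the first process, $(\Theta,\epsilon)$ has law $\Lambda$ at every price vector. In the second, its conditional laws are $\Lambda+t\mu^0$, $\Lambda-t\mu^+$ and $\Lambda-t\mu^-$. These are probability laws for small $t>0$.

The marginal law of $(\Theta,\epsilon)$ is $\Lambda$ in both processes, so Assumption 3 holds. By (15), both satisfy Assumption 1 and give the same law of $(X,D)$. They have the same $\mathbb Eg^2$ and $\mathbb E\Psi^2$ but different $\mathbb E[g\Psi]$. This contradicts the hypothesis on $g$ and proves (14).

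*Step 3: conclusion.* By (14), $g(p^0,\cdot)$ is a sum of functions that each omit an outcome. We may assume that $g$ is square integrable under the two-point prior, since otherwise its regret is infinite.

Work under $\mathbb E_+$, and let $D'$ be an independent copy of $D$. Let $D^{(S)}$ use $D'$ on $S$ and $D$ elsewhere. Then $\sum_S(-1)^{|S|}g(D^{(S)})=0$. Averaging over $D'$ gives
$$
g=-\sum_{S\ne\emptyset}(-1)^{|S|}\mathbb E_+[g\mid D^{-S}].
$$
Each summand is square integrable under $\mathbb E_+$ and omits an outcome. Thus (11) holds with $r=1$, and the rest of the lower-bound proof applies. ∎

## Appendix B: Proofs of the Propositions

### Proof of Proposition 1

Use the conventions of Appendix A. Let $\vartheta=\zeta u$ for a unit vector $u$ and $\zeta\sim N(0,1)$. Put $\omega_A=\sum_{k\in A}(q_k\cdot u)^2$ and $y=u\cdot Y\sim N(0,2)$. Gaussian conditioning gives
$$
g^*=(\nu\cdot u)\frac y2,\qquad g_A=(\nu\cdot u)\frac{\sum_{k\notin A}(q_k\cdot u)D_k}{2-\omega_A},\qquad\mathbb E[g_A\mid y]=(\nu\cdot u)\frac{1-\omega_A}{2-\omega_A}\,y .
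$$
The regret of $g_A$ is
$$
(\nu\cdot u)^2\Big(\frac1{2-\omega_A}-\frac12\Big)\ge\frac{(\nu\cdot u)^2\omega_A}4 .
$$
Let $\bar\omega=\sum_Aw_A\omega_A$. Conditioning on $y$ and applying Jensen's inequality shows that the average has regret at least $(\nu\cdot u)^2\bar\omega^2/8$.

For $u$ uniform on the circle, the mean of $(\nu\cdot u)^2(q_k\cdot u)^2$ is at least $|q_k|^2/8\ge1/(8K)$. Some $u$ therefore satisfies $(\nu\cdot u)^2\bar\omega\ge1/(4K)$. Since $(\nu\cdot u)^2\le1$, this gives the second bound. Putting all the weight on one pair gives the first. ∎

### Proof of Proposition 2

Let $B_1,\dots,B_K$ be independent uniform signs with product $B$. Fix a large integer $m$. Choose small $\delta_1,\dots,\delta_K$ that, together with $K^{-1/2}$, are linearly independent over $\mathbb Q$. Set
$$
\theta^1=0,\qquad\theta^0=\frac B{\sqrt K}+\sum_j\delta_jB_j,\qquad\epsilon_k=\xi_k+\sum_{j\ne k}\delta_jU_{kj}.
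$$
Here $\xi_k$ is a standard normal variable rounded to the nearest multiple of $1/(m\sqrt K)$, and $U_{kj}$ is uniform on $\{-m,\dots,m\}$. These variables and the signs are mutually independent, so Assumptions 1–3 hold.

By rational independence, observing $D_k$ is equivalent to observing $B_k$ and
$$
W_k=\big(B/\sqrt K+\xi_k,\ (B_j+U_{kj})_{j\ne k}\big).
$$
Thus $g^*=\Psi=\theta^0$.

Let $f_b$ be the mass function of $W=(W_k)_k$ given the sign vector $b$, and let $f=\min_bf_b$. The laws $N(\pm K^{-1/2}\mathbf 1,I_K)$ overlap in mass $\mathbb P(|N(0,1)|>1)>0.317$, and rounding cannot reduce the overlap. Hence
$$
\mu:=\sum_wf(w)\ge0.317\Big(\frac{2m-1}{2m+1}\Big)^{K(K-1)}.
$$

Define $v=Bf(W)/f_{(B_1,\dots,B_K)}(W)$. Summing over $B_k$ shows that $v$ is orthogonal to every square-integrable function of $D^{-k}$, so $v\perp\mathcal M_1$. Also, $\mathbb Ev^2\le\mu$ and $\mathbb E[v\theta^0]=\mu/\sqrt K$. By Cauchy–Schwarz, every $g\in\mathcal M_1$ has regret at least $\mu/K$.

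The least-squares risk at the average price is $K^{-2}\sum_k\operatorname{Var}(\epsilon_k)$. It can be made arbitrarily close to $1/K$ by taking $m$ large and then the $\delta_j$ small. The ratio then exceeds $0.3$. ∎
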